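# A Short Proof of Approachability in Infinite Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer's almost sure approachability theorem is proved from one inequality and one observation: a power of the pointwise distance to the target has summable upward increments. No subsequence or change of time is needed. The theorem as printed is false, as two examples show. It is proved here under the regularity of the projection that the original proof uses tacitly. For unbounded payoffs, the admissible growth exponent improves from 1/3 to 1/2.

## 1 Introduction

Blackwell (1956) gave a geometric condition under which a player can steer the average of vector payoffs to a closed set $C$. Lehrer (2002) took the payoffs to be random variables and asked that the difference between the average and its projection on $C$ tend to zero almost surely, and not merely in norm. He also allowed coordinates to be inactive, so that each coordinate is averaged over its own set of stages.

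I refer to the theorems of that paper as L1–L6. Its main result is L6, the theorem for games with inactive coordinates, whose geometric form is L4. The companion result for unbounded payoffs is L5, whose geometric form is L3. Theorems L1 and L2 treat $C=\{0\}$.

Lehrer's proof expands a square into six terms, bounds three auxiliary series, and makes a random change of time. It then applies the argument of Davenport, Erdős and LeVeque (1963), which constructs weights, cuts time into blocks, selects a good stage in each block, and interpolates. The proof given here (Section 3.2) sums Blackwell's inequality once and then notes that the cube of the pointwise distance converges. For unbounded payoffs the square plays the same role.

The statements need a correction. L3, L5 and L6 are printed for arbitrary closed sets, and they fail for a closed cone. L4 assumes that $C$ "respects $L_2$-boundedness", and it fails for a linear subspace with this property. Its proof interchanges the projection with the change of time, which is an additional assumption. I prove L4 and L6 under a hypothesis weaker than that assumption. This hypothesis is automatic for all product sets, including the points, orthants and order intervals listed by Lehrer. I prove L3 and L5 for all convex sets and all product sets. L1 and L2 follow exactly as printed.

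The closest other treatment is the survey of Perchet (2014), whose Theorem 1.6 already states the result with inactive coordinates for product sets. The fact about real sequences behind Section 3.2 is familiar in optimization; see Alber, Iusem and Solodov (1998), and Mairal (2013, Lemma A.5), where a version is proved by examining excursions. Passing to a power is a known device for Barbălat's lemma in continuous time; see Tao (1997) and Farkas and Wegner (2016, Lemma 6). The contributions here are its use in approachability and the two examples.

Section 2 fixes the notation. The geometric results are proved in Section 3 and applied to games in Section 4. Section 5 contains the examples, on which the proofs do not depend.

## 2 Approachability with Random-Variable Payoffs

Let $(\Omega,\mathcal F,\mu)$ be a probability space and $C$ a nonempty closed subset of $L_2=L_2(\mu)$. Write $Px$ for a point of $C$ nearest to $x$. As in Lehrer's model, such points are assumed to exist, and payoffs, projections and choices of mixed actions are assumed measurable.

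Two players choose actions at stages $n=1,2,\dots$. The history before stage $n$ determines a function $\chi_n:\Omega\to\{0,1\}$, which marks the *active* coordinates. This history and the current actions determine a payoff $g_n\in L_2$, which vanishes where $\chi_n=0$. With $0/0=0$, put

$$N_n=\sum_{i\le n}\chi_i,\qquad a_n=\frac{\chi_n}{N_n},\qquad x_n=\frac1{N_n}\sum_{i\le n}g_i,\qquad f_n=x_n-Px_n .$$

For $n\ge2$, the step of the average and Blackwell's term are

$$\Delta_n=x_n-x_{n-1}=a_n(g_n-x_{n-1}),\qquad b_n=\langle a_nf_{n-1},\,g_n-Px_{n-1}\rangle .$$

A pair of strategies induces a distribution $\lambda$ on plays. Expectation under $\lambda$ is denoted by $E$, and "almost surely" refers to $\lambda\times\mu$. Norms and inner products are those of $L_2(\mu)$.

**Definition 1.** *$C$ is approachable by player 1 if some strategy of his guarantees, against every strategy of player 2, that $f_n\to0$ almost surely on $\{N_n\to\infty\}$.*

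By Fubini's theorem this agrees with Lehrer's definition.

**Definition 2.** *$C$ is a product set if $\mathbf 1_Au+\mathbf 1_{\Omega\setminus A}v\in C$ for all $u,v\in C$ and $A\in\mathcal F$.*

Every set defined by constraints $u(\omega)\in C_\omega$, convex or not, is a product set.

**Definition 3** (Lehrer). *$C$ respects $L_2$-boundedness if every sequence $\{r_k\}$ in $L_2$ satisfies the following.*

- (a) *If $\{r_k\}$ is dominated by an $L_2$ function, then so is $\{Pr_k\}$.*
- (b) *If $|r_k-r_{k-1}|<B/k$ for some function $B$ and all $k$, then $|Pr_k-Pr_{k-1}|<B'/k$ for some function $B'$ and all $k$.*

## 3 The Geometric Principle

In this section $\lambda$ is any distribution on plays. Lehrer's geometric theorems correspond to a single play. Since $\|f_n\|\le\|x_n\|+\|u\|$ for any fixed $u\in C$, the bounds on the payoffs make each $\|f_n\|$ and $b_n$ a bounded function of the play.

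### 3.1 Blackwell's inequality

Because $Px_{n-1}\in C$, we have $\|f_n\|\le\|x_n-Px_{n-1}\|=\|f_{n-1}+\Delta_n\|$. From the definitions,

$$\langle f_{n-1},\Delta_n\rangle=b_n-\int a_nf_{n-1}^2\,d\mu. \tag{3.1}$$

Therefore

$$\|f_n\|^2+2\int a_nf_{n-1}^2\,d\mu\;\le\;\|f_{n-1}\|^2+2b_n+\|\Delta_n\|^2. \tag{3.2}$$

### 3.2 Bounded variables and general $\chi$

**Theorem 1.** *Suppose that*

- (a) *$|g_n|\le B$ for some $B\in L_2$ and all $n$;*
- (b) *$\sup_n\sum_{i=2}^nEb_i<\infty$; and*
- (c) *at almost every point where $N_n\to\infty$ there is a number $K\ge 0$, which may depend on the point, such that $|f_n|\le|f_{n-1}|+Ka_n$ for all large $n$.*

*Then $f_n\to0$ almost surely on $\{N_n\to\infty\}$.*

**Proof.** At each point the nonzero $a_n$ are, in order, $1,\frac12,\frac13,\dots$, and this list is infinite if $N_n\to\infty$. As $|\Delta_n|\le2Ba_n$, we get $\sum\|\Delta_n\|^2\le8\|B\|^2$. Sum (3.2) and take expectations. By (b), $E\int\sum a_nf_{n-1}^2\,d\mu<\infty$, so

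$$\sum_n a_nf_{n-1}^2<\infty\quad\text{almost surely.} \tag{3.3}$$

Fix a point where $N_n\to\infty$ and both (c) and (3.3) hold. For $u,t\ge0$ we have $(u+t)^3-u^3\le3t(u+t)^2\le6tu^2+6t^3$. Hence, for large $n$,

$$|f_n|^3-|f_{n-1}|^3\le6K\,a_nf_{n-1}^2+6K^3a_n^3 .$$

The right side is summable. A nonnegative sequence with summable upward increments converges, so $|f_n|$ has a limit. Since $\sum a_n=\infty$, (3.3) forces that limit to be zero. ∎

### 3.3 The hypothesis on the projection

**Lemma 1.** *Let $f=x-Px$ and $f'=x'-Px'$.*

- (i) *If $C$ is a product set, then $\big||f|-|f'|\big|\le|x-x'|$ almost surely.*
- (ii) *If $C$ is convex, then $\|f-f'\|^2\le\langle f-f',x-x'\rangle$.*

*In both cases $\big\||f|-|f'|\big\|\le\|x-x'\|$.*

**Proof.** (i) We have $|f|\le|x-Px'|$ almost surely. Otherwise, replacing $Px$ by $Px'$ where this fails would give a point of $C$ nearer to $x$. Thus $|f|\le|f'|+|x-x'|$, and the same holds with $x$ and $x'$ exchanged.

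(ii) Add the projection inequalities $\langle f,Px-Px'\rangle\ge0$ and $\langle f',Px'-Px\rangle\ge0$. ∎

Given (a), condition (c) holds in each of the following two cases.

**Product sets.** Lemma 1(i) gives (c) with $K=2B$, for every $\chi$. Definition 3 is not needed. Taking $C=\{0\}$ yields L1 and its corollary.

**The setting of Lehrer's proof.** Let $r_k(\omega)$ be the average of the first $k$ active payoffs at $\omega$, or of all of them if there are fewer. The proof of L4 assumes that $C$ respects $L_2$-boundedness and uses, without stating it, the identity

$$Px_n=Pr_k\quad\text{on }\{N_n=k\},\qquad n,k\ge1. \tag{3.4}$$

This identity is automatic when $\chi\equiv1$. Since $|r_k-r_{k-1}|<(2B+1)/k$, Definition 3(b) and (3.4) give $|f_n-f_{n-1}|\le(2B+B')a_n$ once $N_{n-1}\ge1$. This implies (c). Thus Theorem 1 contains everything that the proof of L4 establishes, and it does not use Definition 3(a).

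### 3.4 Unbounded variables and $\chi\equiv1$

**Theorem 2.** *Let $\chi\equiv1$, and let $C$ be convex or a product set. Suppose that for some $c>0$, some $0\le\alpha<\frac12$ and all $n$,*

- (a) *$\|g_n\|^2\le cn^\alpha$; and*
- (b) *$\sum_{i=2}^n(i-1)\,E\langle f_{i-1},g_i-Px_{i-1}\rangle\le cn^{1+\alpha}$.*

*Then $f_n\to0$ almost surely.*

**Proof.** Here $a_n=1/n$ and $\|\Delta_n\|^2\le4cn^{\alpha-2}$. Multiplying (3.2) by $n(n-1)$ gives

$$n(n-1)\|f_n\|^2\le(n-1)(n-2)\|f_{n-1}\|^2+2(n-1)\langle f_{n-1},g_n-Px_{n-1}\rangle+4cn^\alpha .$$

This telescopes, and (b) yields

$$E\|f_n\|^2=O(n^{\alpha-1}). \tag{3.5}$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$E\int|f_n^2-f_{n-1}^2|\,d\mu\le E\Big[\|\Delta_n\|\big(\|f_n\|+\|f_{n-1}\|\big)\Big]=O(n^{\alpha-3/2}).$$

The right side is summable, so $f_n^2$ converges almost surely. The limit is zero by (3.5) and Fatou's lemma. ∎

**Remark.** L3 is this statement with $\alpha=\frac13-\delta$, $\delta>0$, for an arbitrary closed set, and L2 is the case $C=\{0\}$. Their hypotheses imply (a) and (b) with $\alpha=\frac13$.

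The proof of L3 needs $\|nf_n-(n-1)f_{n-1}\|^2=O(n^{\alpha})$, but the estimate offered there gives only $O(n^{1+\alpha})$. Whenever the needed bound does hold, $\|f_n-f_{n-1}\|=O(n^{\alpha/2-1})$. The proof above then works without Lemma 1, and so without any assumption on $C$.

## 4 Games with Random-Variable Payoffs

Given the history before stage $n$, let $g_n(p,q)$ be the expected payoff under the mixed actions $p$ and $q$.

**Theorem 3.** *Suppose that*

- (a) *the payoffs are dominated by one $L_2$ function;*
- (b) *there are numbers $\varepsilon_n$ with $\sum\varepsilon_n<\infty$ such that, after every history of length $n-1\ge1$, some mixed action $p$ of player 1 satisfies*
$$\langle a_nf_{n-1},\,g_n(p,q)-Px_{n-1}\rangle\le\varepsilon_n\quad\text{for all }q;$$
- (c) *condition (c) of Theorem 1 holds along every play, as it does in both cases of Section 3.3.*

*Then player 1 can approach $C$.*

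**Theorem 4.** *Let $\chi\equiv1$, and let $C$ be convex or a product set. Suppose that for some $c>0$ and $0\le\alpha<\frac12$,*

- (a) *the payoffs satisfy $\|g_n\|^2\le cn^\alpha$; and*
- (b) *after every history of length $n-1\ge1$, some mixed action $p$ of player 1 satisfies*
$$\langle f_{n-1},\,g_n(p,q)-Px_{n-1}\rangle\le cn^{\alpha-1}\quad\text{for all }q.$$

*Then player 1 can approach $C$.*

**Proof of Theorems 3 and 4.** Player 1 plays the action $p$ of (b) at every stage $n\ge2$. Fix a strategy of player 2. The history before stage $n$ determines $a_n$, $f_{n-1}$ and $Px_{n-1}$. Conditioning on it gives $Eb_n\le\varepsilon_n$ in the first case, and $E\langle f_{n-1},g_n-Px_{n-1}\rangle\le cn^{\alpha-1}$ in the second. Apply Theorem 1 or Theorem 2, respectively. ∎

L6 is Theorem 3 with (c) omitted. L5 is Theorem 4 with $\alpha=\frac13-\delta$ for an arbitrary closed set, with (b) required for every point of $L_2$ in place of $x_{n-1}$.

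## 5 The Limits of Approachability

### 5.1 A closed cone: L3, L5 and L6 fail as printed

Let $\Omega=[0,1)^2$ with Lebesgue measure, and let $e_1,e_2,\dots$ be the Rademacher functions of the first coordinate. Lay half-open arcs $A_n$ of length $1/n$ end to end modulo 1, and put $w_n(\omega)=\mathbf 1_{A_n}(\omega_2)$. Then $\|w_n\|^2=1/n$ and $w_n\perp e_k$. At every point, $w_n$ switches between 0 and 1 infinitely often.

At stage $n$ each player chooses a sign, and the payoff is the product of the signs times $e_n$. The possible averages form the finite set $X_n=\{(\pm e_1\pm\dots\pm e_n)/n\}$, whose elements have squared norm $1/n$. Let

$$C=\{t(y+w_m):\ t\ge0,\ m\ge1,\ y\in X_m\}.$$

The squared distance from $z$ to the ray through a unit vector $u$ is $\|z\|^2-(\langle z,u\rangle^+)^2$. For the unit vectors $u=\sqrt{m/2}\,(y+w_m)$ that generate $C$,

$$|\langle z,u\rangle|\le m^{-1/2}\sum_{k\le m}|\langle z,e_k\rangle|+\|zw_m\|\longrightarrow0\qquad(m\to\infty),$$

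because $\sum\langle z,e_k\rangle^2<\infty$ and $z^2$ is integrable. So $\langle z,u\rangle^+$ attains its maximum over the generators. Every $z$ therefore has a nearest point in $C$, and $C$ is closed. Also $\langle z-Pz,Pz\rangle=0$.

For $z=x_n$ we have $\langle z,u\rangle=\langle x_n,y\rangle/(\sqrt2\|y\|)$, which is maximal only for $m=n$ and $y=x_n$. Hence, on every play,

$$Px_n=\tfrac12(x_n+w_n),\qquad f_n=\tfrac12(x_n-w_n).$$

Since $|\Delta_n|\le2/n$, the sequence $f_n$ diverges almost everywhere. Thus $C$ is not approachable.

Yet the payoffs are bounded by 1, and a fair coin $p$ gives $g_n(p,q)=0$. So $\langle z-Pz,g_n(p,q)-Pz\rangle=0$ for all $z$ and $q$, and the hypotheses of L5 and L6 hold. Moreover $b_n=0$ on every play, because $e_n\perp f_{n-1}$. So the hypotheses of L3 hold too.

### 5.2 A linear subspace: L4 fails as printed

L4 asserts Theorem 1, for a single play with $N_n\to\infty$, with (c) replaced by Definition 3.

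**Proposition 1.** *There are a closed linear subspace $C$ that respects $L_2$-boundedness and a play with $N_n\to\infty$ everywhere, such that $\{g_n\}$ is dominated by an $L_2$ function and $\sum b_n^+<\infty$, but $f_n$ does not tend to zero almost surely.*

This also refutes the conjecture about convex sets in Section 7.1 of Lehrer (2002). Viewed as a game in which each player has one action, it shows that adding Definition 3 does not repair L6.

**Proof.** The idea is to keep $f_n$ rotating while coordinates move only where $f_n$ vanishes. The exceptions are pushed to coordinates where $f_n$ is very small.

*The set.* Let $\Omega=\{0,1,\dots\}\times\{+,-\}\times\{1,2\}$, with $\mu$ of full support. Multiplying by $\sqrt{\mu(\omega)}$, we may work in $\ell_2(\Omega)$. A point $z$ consists of vectors $z_k^+,z_k^-\in\mathbb R^2$, whose four coordinates form *level* $k$. With $\theta=1/16$, put

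$$s_k=z_k^++z_k^-,\qquad d_k=z_k^+-z_k^-,\qquad v_k=d_k+\theta s_{k+1},$$

and let $C=\{z: v_k=0\text{ for all }k\ge0\}$. The components of the $v_k$ are the inner products of $z$ with pairwise orthogonal vectors of squared norm $\kappa=2+2\theta^2$. So $f=z-Pz$ satisfies, with $v_{-1}=0$,

$$f_k^\pm=\frac{\theta v_{k-1}\pm v_k}{\kappa},\qquad\|f\|^2=\frac1\kappa\sum_k|v_k|^2. \tag{5.1}$$

Thus $P$ is a band matrix with bounded entries. The matrix $|P|$ of their absolute values acts on all functions and preserves $\ell_2$, and $|r|\le B$ implies $|Pr|\le|P|B$. Hence $C$ respects $L_2$-boundedness, whether the functions $B,B'$ in Definition 3(b) are arbitrary or are required to lie in $L_2$.

*A path.* A *move* is a smooth curve $z(t)$, $0\le t\le1$. We construct a continuous chain of moves, grouped into rounds $R=1,2,\dots$ of $192^{R-1}$ moves each, with the following properties.

1. Always $|v_k|=\theta^k$.
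2. Positions and speeds at level $k$ are $O(2^{-k})$, uniformly over all moves.
3. In a move of round $R$, each coordinate outside level $R$ either stays fixed or has $f=0$ throughout the move.
4. Each coordinate has $f=0$ at the start of infinitely many moves.

Keep $s_0=0$ and regard the $d_k$ and $v_k$ as free variables. They determine $z$ through $s_{k+1}=(v_k-d_k)/\theta$. Their initial values are $d_k=0$ and $v_k=(\theta^k,0)$. To begin with, let each round be one move in which $v_0$ makes a quarter turn at constant speed and the other free variables stay fixed. Only level 1 moves.

For $k=1,2,\dots$ in turn, *step $k$* redefines $d_k$ and $v_k$ in the rounds $R>k$. Cut each move of these rounds into 64 equal pieces, and slow each piece down to unit duration. Treat the pieces in chronological order, as follows.

- For $i=1,2$ choose a sign $\sigma_i$ and let $\dot d_{k,i}=\sigma_i\dot s_{k,i}$ during the piece. Then $z_{k,i}^{-\sigma_i}$ stays fixed. Choose $\sigma_i$ so that the net change of $d_{k,i}$ over the piece and its value at the start of the piece have a nonpositive product.
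- During the piece set $v_{k,i}=-\sigma_i\theta v_{k-1,i}$. Then $|v_k|=\theta^k$, and $f_{k,i}^{\sigma_i}=0$ by (5.1).
- Before the piece insert two moves in which $v_k$ is the only free variable that changes. It travels at constant speed along shortest arcs of its circle, first to the negative of the value required at the start of the piece, and then to that value. Only level $k+1$ moves in them.

Step $k$ replaces each move by 192 moves. At levels below $k$, it merely slows down or pauses $z$ and $f$. Round $R$ is final after step $R-1$, and in that round the levels above $R$ are fixed. This gives properties 1 and 3.

Property 4 holds at level 0 because the rounds start with $v_0$ on the two axes alternately. At level $k\ge1$, $f_{k,i}^{\sigma_i}$ vanishes at the start of a piece, and $f_{k,i}^{-\sigma_i}$ vanishes at the start of the second inserted move.

For property 2, let $\rho_k$ be the supremum of the speed of $s_k$ before step $k$. No later step increases it. The speed of $d_k$ is at most $\rho_k/64$, and by induction that of $v_k$ is at most $\pi\theta^k$. So

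$$\rho_1=8\pi,\qquad\rho_{k+1}\le\rho_k/4+16\pi\theta^k,$$

which gives $\rho_k\le16\pi\,2^{-k}$. The choice of signs keeps $|d_{k,i}|\le\rho_k/64$ at the ends of pieces, and hence $|d_{k,i}|\le\rho_k/32$ always. Thus $d_k$ and $s_{k+1}=16(v_k-d_k)$ are $O(2^{-k})$.

*The play.* List the moves as $\gamma_0,\gamma_1,\dots$, and put $x_n=\gamma_j(n2^{-j}-1)$ for $2^j\le n\le2^{j+1}$. The stages $2^j<n\le2^{j+1}$ belong to the move $\gamma_j$ and to its round. All coordinates are active at stage 1. At a stage $n$ of round $R$, the active coordinates are those of level $R$ and those where $f_{n-1}=x_{n-1}-Px_{n-1}$ vanishes. Put

$$g_1=x_1,\qquad g_n=N_nx_n-N_{n-1}x_{n-1}=\chi_nx_{n-1}+N_n\Delta_n.$$

By property 3, $g_n$ vanishes at inactive coordinates, and by construction the averages are the $x_n$. By property 2 and $N_n\le2^{j+1}$, the payoffs are $O(2^{-k})$ at level $k$, so they are dominated in $\ell_2$. By property 4, $N_n\to\infty$ everywhere.

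By property 1 and (5.1), $\|f_n\|$ is constant. Since $f_{n-1}\perp C$, it follows that $\langle f_{n-1},\Delta_n\rangle=\langle f_{n-1},f_n-f_{n-1}\rangle\le0$. So (3.1) gives

$$b_n\le\sum_\omega a_n(\omega)f_{n-1}(\omega)^2.$$

In round $R$ only the four coordinates of level $R$ contribute to this sum, and there $f_{n-1}^2\le\theta^{2R}=256^{-R}$. The round ends at a stage $2^M$ with $M<192^R$. So at each coordinate the $a_n$ of the round add up to at most $M+1\le192^R$. Therefore

$$\sum_nb_n^+\le4\sum_R(192/256)^R<\infty .$$

Finally, by (5.1) the restriction of $f_n$ to the four points of level 0 has constant positive norm. It does not tend to zero. ∎

## 6 Final Remarks

### 6.1 Arbitrary closed sets

For an arbitrary closed $C$, the remaining hypotheses of Theorem 2 still provide points $c_n\in C$ with $x_n-c_n\to0$ almost surely. The same holds for Theorem 4. By Section 5.1, these cannot always be the nearest points.

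The classical argument along squares suffices. Put $c_n=Px_{k^2}$ for $k^2\le n<(k+1)^2$, and $D_k=\sum_{k^2<n<(k+1)^2}|\Delta_n|$. Then $|x_n-c_n|\le|f_{k^2}|+D_k$. The bound on $\|\Delta_n\|$ and (3.5) hold for every $C$, and they show that $E\|D_k\|^2$ and $E\|f_{k^2}\|^2$ are $O(k^{2\alpha-2})$. This is summable, so both terms tend to zero almost surely.

### 6.2 Finitely many coordinates

Condition (c) of Theorem 1 is sufficient, but it is not always needed. It can be dropped when $\Omega$ is finite and $C$ is convex, a case in which (3.4) may fail.

Discard null points, fix a play on which (3.3) holds, and let $I=\{N_n\to\infty\}$. Among the limit points of the bounded sequence $f_n$, choose $\varphi$ for which $S=\{\omega\in I:\varphi(\omega)\ne0\}$ is largest. Suppose that $S\ne\emptyset$, and let $U$ be a closed ball around $\varphi$ on which the coordinates in $S$ stay away from zero.

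By (3.3), $f_n$ lies outside $U$ infinitely often. Also $\|f_n-f_{n-1}\|\le\|\Delta_n\|\to0$. So there are pairs $m<n$ tending to infinity with $f_m,\dots,f_{n-1}\in U$, $f_m\to\varphi$ and $f_n\to\psi\in\partial U$.

On $S$, (3.3) gives $|x_n-x_m|\le2B\sum_{m<i\le n}a_i\to0$. Outside $I$, eventually $x_n=x_m$. On $I\setminus S$, maximality gives $\psi=\varphi=0$. Thus $\langle f_n-f_m,x_n-x_m\rangle\to0$, and Lemma 1(ii) gives $\psi=\varphi$, a contradiction. Hence $f_n\to0$ on $I$.
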